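\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bOmega}{\bm{\Omega}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bG}{\bar{\mathbf G}}
\newcommand{\bR}{\bar{\mathbf R}}
\newcommand{\J}{\mathcal J}

\begin{document}

\title{A Short Proof of Practical Fixed-Time Leader--Follower Consensus
Under Inverse-Optimal Integral Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the practical fixed-time
consensus theorem of Vu and Doan for unknown nonlinear leader--follower
networks. As in their work, the leader is reachable, trajectories stay in
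compact operating sets, the inverse-optimal feedback is feasible and is
applied, and the learning data are informative with bounded residuals.
A single convexity inequality handles both the identifier and the critic.
The moving-window term of the Lyapunov functional is then bounded by the
dissipation that actually occurs on the window. This step replaces the
original window lemma and removes the a priori bounds on the Lyapunov
function, its derivative, and its window integral. The resulting
settling-time bound depends only on the design parameters and the
informativity of the replay data. After a further fixed delay, the residual
set shrinks to zero with the identification, approximation, input, and
Bellman errors.
\end{abstract}

\begin{IEEEkeywords}
Leader--follower consensus, fixed-time stability, integral reinforcement
learning, Lyapunov functionals.
\end{IEEEkeywords}

\section{Introduction}

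Fixed-time coordination asks the followers in a network to reach their
leader before a deadline that does not grow with the initial error. The
usual certificate is a Lyapunov inequality with one power below one and one
power above one \cite{Polyakov}. When the drifts are unknown and the
feedback is learned online, the inequality must cover the tracking and
learning errors together, and it acquires an additive residual.

Several tools serve this purpose. Concurrent learning replaces persistent
excitation by a finite set of informative data \cite{Chowdhary,Parikh}, and
experience replay does the same for integral reinforcement learning
\cite{Modares}. Inverse-optimal design starts from a desired Lyapunov
function and recovers a cost for it \cite{Haddad}. Fixed-time critic laws
were studied by Kokolakis et al.\ \cite{Kokolakis} for a single system and
by Gong et al.\ \cite{Gong} for second-order networks.

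The closest work is that of Vu and Doan \cite{VD}, who combined these tools
for unknown nonlinear followers. Their main result \cite[Thm.~4]{VD} is a
two-power decay inequality for
$\J(t)=y(t)+\eta\int_{t-T}^{t}y\,d\tau$, where $y$ is a weighted sum of
value functions and critic energies. Related composite analyses treat
saturated networks \cite{VDsat} and single systems \cite{VBD,Vu}. The proof
in \cite{VD} uses an identification theorem, a perturbed signed-power
inequality from \cite{Gong}, a chain of power-sum estimates for each
exponent, an absorption lemma, and a window lemma proved by cases. However,
its treatment of the window needs a priori bounds on $|\dot y|$,
$\int_{t-T}^{t}y\,d\tau$, and $y$. All three are properties of the
trajectory, and all three enter the settling-time estimate.

This paper leaves the algorithm and the functional unchanged and makes three
contributions. First, both learning laws are treated as gradient flows of
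convex losses. One inequality then covers the identifier and both powers of
the critic, and keeping only the largest term of each sum makes the
power-sum estimates unnecessary. Second, the window is handled by one
observation: $y$ can have been large earlier in the window only if it is
still large or has since been dissipated. This removes the three a priori
bounds. It gives the exponent $(1+\mu)/2$ of \cite{VD} and also the smaller
exponent $1/(2-\mu)$, where $\mu$ is the low design power. Third, under the
same standing assumptions, the residual constant is shown to vanish with
the underlying errors once the critic has settled.

\noindent\textit{Notation:}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and
$\lambda_{\min}$, $\lambda_{\max}$ are extreme eigenvalues. Solutions are
locally absolutely continuous, and differential relations hold almost
everywhere (a.e.). As in \cite[Thm.~4]{VD}, all followers use the same
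exponents $1/2<\mu<1<\nu$. For $s\ge0$ and $0<r<1$, put
\[
\Phi(s):=s^\mu+s^\nu,\qquad
\mathcal T_r:=\frac1{1-r}+\frac1{\nu-1}.
\]
Time is counted from an instant at which the stored data are informative.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Let $\mathcal L$ be the Laplacian of a weighted directed graph on $N$
followers, let $\mathcal B$ be the diagonal matrix of pinning gains, and set
$\mathcal H:=\mathcal L+\mathcal B$.

\begin{assumption}[Leader reachability]\label{ass:graph}
The matrix $\mathcal H$ is invertible.
\end{assumption}

\begin{lemma}[Fixed-time comparison, after \cite{Polyakov}]\label{lem:ft}
Let $Y\ge0$ satisfy $\dot Y\le-a(Y^r+Y^\nu)+\Delta$ on $[t_0,\infty)$, with
$a>0$, $0<r<1$, and $\Delta\ge0$. For every $\chi\in(0,1)$,
\[
(1-\chi)\,a\,(Y^r+Y^\nu)\le\Delta
\quad\text{for } t\ge t_0+\mathcal T_r/(\chi a).
\]
\end{lemma}

\begin{IEEEproof}
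The standard argument is recalled in Appendix~\ref{app:ft}.
\end{IEEEproof}

\subsection{Problem Formulation}

The model, controller, and learning laws below are those of \cite{VD}. The
leader and the followers obey
\[
\dot{\bx}_0=\mathbf f_0(\bx_0),\qquad
\dot{\bx}_i=\mathbf f_i(\bx_i)+\mathbf g_i(\bx_i)\bu_i,
\]
where all maps are continuous and $\mathbf f_1,\dots,\mathbf f_N$ are
unknown. Given offsets $\mathbf h_i(t)$, set
$\tilde{\bx}_i:=\bx_i-\bx_0-\mathbf h_i$ and
$\be_i:=\sum_j\mathcal H_{ij}\tilde{\bx}_j$. The stacked errors satisfy
$\|\tilde{\bx}\|\le\|\mathcal H^{-1}\|\,\|\be\|$. Let $\bar{\bu}_i$ stack
the inputs of follower $i$ and its neighbors, and let $\bG_i$ consist of the
corresponding blocks $\mathcal H_{ij}\mathbf g_j(\bx_j)$. Then
\begin{equation}\label{eq:error}
\begin{aligned}
\dot{\be}_i&=\mathbf F_i^e+\bG_i\bar{\bu}_i,\\
\mathbf F_i^e&:=\textstyle\sum_j\mathcal H_{ij}
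\big[\mathbf f_j(\bx_j)-\mathbf f_0(\bx_0)-\dot{\mathbf h}_j\big].
\end{aligned}
\end{equation}

\begin{assumption}[Compact operating sets]\label{ass:compact}
The closed-loop solution exists for $t\ge0$, with $\bx_i(t)\in\Omega_i$ and
$\be_i(t)\in\Omega_{e_i}$. These sets are compact, and $\mathbf0$ is an
interior point of $\Omega_{e_i}$.
\end{assumption}

\section{Integral Concurrent-Learning Identification}\label{sec:id}

Write $\mathbf f_i=\bW_{f_i}^{*\top}\bm\sigma_{f_i}+\bm\varepsilon_{f_i}$
with a continuous basis $\bm\sigma_{f_i}$, and let
$\hat{\mathbf f}_i:=\hat{\bW}_{f_i}^\top\bm\sigma_{f_i}$. Data are taken on
a moving interval, indexed by $j=0$, and on stored intervals
$j=1,\dots,M_{f_i}$. On interval $j$, let $\bphi_{f_i,j}$ be the integral of
$\bm\sigma_{f_i}(\bx_i)$, and let $\bm y_{f_i,j}$ be the increment of
$\bx_i$ minus the integral of $\mathbf g_i\bu_i$. The identifier is
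\begin{equation}\label{eq:id}
\dot{\hat{\bW}}_{f_i}=-\bGamma_{f_i}\sum_{j=0}^{M_{f_i}}k_j\bphi_{f_i,j}
\big(\hat{\bW}_{f_i}^\top\bphi_{f_i,j}-\bm y_{f_i,j}\big)^\top,
\end{equation}
where $\bGamma_{f_i}\succ0$, $k_0=1$, and $k_j=k_{f_i}>0$ for $j\ge1$.

\begin{assumption}[Identification data]\label{ass:id}
There are $\alpha_{f_i}>0$ and $K_{f_i}\ge0$ with
$\sum_{j\ge1}\bphi_{f_i,j}\bphi_{f_i,j}^\top\succeq\alpha_{f_i}I$ and
$\|\bW_{f_i}^{*\top}\bphi_{f_i,j}-\bm y_{f_i,j}\|\le K_{f_i}$ for all
$j\ge0$ and $t\ge0$.
\end{assumption}

The next lemma is used for both the identifier and the critic.

\begin{lemma}[Learning with a convex loss]\label{lem:convex}
Let $\psi:\mathbb R\to[0,\infty)$ be even, convex, and $C^1$. Suppose that
\[
\dot{\bm\theta}=-\bGamma\sum_{j=0}^{M}k_j\bm\omega_j\,
\psi'(\bm\omega_j^\top\bm\theta+\epsilon_j),
\]
where $\bGamma\succ0$, $k_0=1$, and $k_j=k>0$ for $j\ge1$. Suppose also
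that $|\epsilon_j|\le K$ and
$\sum_{j\ge1}\bm\omega_j\bm\omega_j^\top\succeq\alpha I\succ0$ at all times.
Then $U:=\frac12\bm\theta^\top\bGamma^{-1}\bm\theta$ satisfies
\[
\dot U\le-2k\,\psi\big(\sqrt{\varsigma U}\big)+2(1+kM)\psi(K),
\]
where $\varsigma:=\alpha\lambda_{\min}(\bGamma)/(2M)$.
\end{lemma}

\begin{IEEEproof}
With $z_j:=\bm\omega_j^\top\bm\theta$, one has
$\dot U=-\sum_jk_jz_j\psi'(z_j+\epsilon_j)$. The tangent inequality at
$z+\epsilon$, followed by convexity at the midpoint of $z+\epsilon$ and
$-\epsilon$, gives
\[
z\psi'(z+\epsilon)\ge\psi(z+\epsilon)-\psi(\epsilon)
\ge2\psi(z/2)-2\psi(\epsilon).
\]
Some $j\ge1$ has $z_j^2\ge\alpha\|\bm\theta\|^2/M\ge4\varsigma U$. Keep the
term $\psi(z_j/2)$ for this index only, and use that $\psi$ is nondecreasing
on $[0,\infty)$.
\end{IEEEproof}

Apply the lemma with $\psi(s)=s^2/2$ to each column of
$\hat{\bW}_{f_i}-\bW_{f_i}^*$. It gives
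$\dot U\le-k\varsigma U+(1+kM)K^2$, so
$U\le\max\{U(0),(1+kM)K^2/(k\varsigma)\}$. Since $\bm\sigma_{f_i}$ and
$\bm\varepsilon_{f_i}$ are bounded on $\Omega_i$,
\begin{equation}\label{eq:Df}
\bar\Delta_f:=\max_i\sup_{t\ge0}
\|\mathbf f_i(\bx_i(t))-\hat{\mathbf f}_i(\bx_i(t),t)\|<\infty .
\end{equation}
The only initial condition that enters this bound is that of the identifier.

\section{Distributed Inverse-Optimal Control and Critic Learning}

\subsection{Decay Under the Learned Policy}

The designer chooses $a_i,b_i>0$, $\bR_i\succ0$, and a positive-definite
$C^1$ function $V_i^*$ on $\Omega_{e_i}$. Write
$V_i^*=\bW_i^{*\top}\bphi_i+\varepsilon_i$ with a $C^1$ basis $\bphi_i$. The
critic is $\hat V_i:=\hat{\bW}_i^\top\bphi_i$, and its weight error is
$\tilde{\bW}_i:=\bW_i^*-\hat{\bW}_i$. Let $\hat{\mathbf F}_i^e$ be
$\mathbf F_i^e$ with each follower drift replaced by its estimate, and set
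\[
\begin{aligned}
\mathbf S_i&:=\bG_i\bR_i^{-1}\bG_i^\top,\qquad
D_{d,i}:=\nabla V_i^{*\top}\mathbf S_i\nabla V_i^*,\\
\alpha_{d,i}&:=\nabla V_i^{*\top}\hat{\mathbf F}_i^e
+a_i(V_i^*)^\mu+b_i(V_i^*)^\nu .
\end{aligned}
\]
The running cost is
$\mathbf L_{1i}\bar{\bu}_i+L_{2i}+\bar{\bu}_i^\top\bR_i\bar{\bu}_i$, where
\[
\begin{aligned}
\mathbf L_{1i}^\top&:=(2\alpha_{d,i}/D_{d,i}-1)\,\bG_i^\top\nabla V_i^*,\\
L_{2i}&:=\alpha_{d,i}^2/D_{d,i}-\nabla V_i^{*\top}\hat{\mathbf F}_i^e,
\end{aligned}
\]
and both coefficients are set to zero at $\be_i=\mathbf0$. The learned
policy is
\begin{equation}\label{eq:policy}
\hat{\bar{\bu}}_i:=-\tfrac12\bR_i^{-1}
\big(\mathbf L_{1i}^\top+\bG_i^\top\nabla\hat V_i\big).
\end{equation}

\begin{assumption}[Feasibility and applied input]\label{ass:input}
For each $i$, $D_{d,i}>0$ whenever $\be_i\ne\mathbf0$. The applied input is
$\bar{\bu}_i=\hat{\bar{\bu}}_i+\bar{\be}_{u_i}$, with
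$\|\bar{\be}_{u_i}\|\le\bar e_u$ for a constant $\bar e_u\ge0$.
\end{assumption}

The closed loop analyzed in \cite[Thm.~4]{VD} is the case $\bar e_u=0$.
Allowing $\bar e_u>0$ also covers a bounded probing signal.

For $\be_i\ne\mathbf0$, \eqref{eq:policy} gives
\[
\nabla V_i^{*\top}\bG_i\hat{\bar{\bu}}_i
=-\alpha_{d,i}+\tfrac12\nabla V_i^{*\top}\mathbf S_i\nabla(V_i^*-\hat V_i).
\]
Hence, along \eqref{eq:error},
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot V_i^*={}&-a_i(V_i^*)^\mu-b_i(V_i^*)^\nu+\nabla V_i^{*\top}\bm d_i,\\
\bm d_i:={}&\textstyle\sum_j\mathcal H_{ij}(\mathbf f_j-\hat{\mathbf f}_j)
+\bG_i\bar{\be}_{u_i}\\
&+\tfrac12\mathbf S_i\big[(\nabla\bphi_i)^\top\tilde{\bW}_i
+\nabla\varepsilon_i\big].
\end{aligned}
\end{equation}
This identity also holds when $\be_i=\mathbf0$, because $V_i^*$ and
$\nabla V_i^*$ vanish at that interior minimum.

\subsection{Integral Critic Learning}

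The critic also uses a moving interval $j=0$ and stored intervals
$j=1,\dots,M_i$. On interval $j$, let $\bOmega_{i,j}$ be the increment of
$\bphi_i(\be_i)$ minus the integral of
$\nabla\bphi_i\bG_i\bar{\be}_{u_i}$. Let $\rho_{i,j}$ be the integral of the
running cost at $\hat{\bar{\bu}}_i$. Dividing both by
$1+\|\bOmega_{i,j}\|^2$ gives $\bar{\bOmega}_{i,j}$ and $\bar\rho_{i,j}$.
With $\bGamma_i\succ0$ and $k_{i1},k_{i2}>0$, the update is
\begin{equation}\label{eq:critic}
\begin{aligned}
\dot{\hat{\bW}}_i&=-\bGamma_i\sum_{j=0}^{M_i}\bar{\bOmega}_{i,j}\,
\Psi_i'\big(\hat{\bW}_i^\top\bar{\bOmega}_{i,j}+\bar\rho_{i,j}\big),\\
\Psi_i(s)&:=\frac{k_{i1}}{2\mu}|s|^{2\mu}+\frac{k_{i2}}{2\nu}|s|^{2\nu}.
\end{aligned}
\end{equation}

\begin{assumption}[Replay data]\label{ass:replay}
There are $\alpha_i>0$ and $K_{B_i}\ge0$ with
$\sum_{j\ge1}\bar{\bOmega}_{i,j}\bar{\bOmega}_{i,j}^\top\succeq\alpha_iI$
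and $|\bW_i^{*\top}\bar{\bOmega}_{i,j}+\bar\rho_{i,j}|\le K_{B_i}$ for all
$j\ge0$ and $t\ge0$.
\end{assumption}

Since $2\mu>1$, the loss $\Psi_i$ is convex and $C^1$. Apply
Lemma~\ref{lem:convex} with $\bm\theta=-\tilde{\bW}_i$ and $k=1$. For
$V_{W_i}:=\frac12\tilde{\bW}_i^\top\bGamma_i^{-1}\tilde{\bW}_i$ and
$\varsigma_i:=\alpha_i\lambda_{\min}(\bGamma_i)/(2M_i)$, it gives
\begin{equation}\label{eq:VW}
\dot V_{W_i}\le-2\Psi_i\big(\sqrt{\varsigma_iV_{W_i}}\big)
+2(1+M_i)\Psi_i(K_{B_i}).
\end{equation}

\section{Practical Fixed-Time Consensus}

Fix any $\vartheta_i,\lambda_i,\eta,T>0$, and define
\[
v:=\sum_i\vartheta_iV_i^*(\be_i),\quad
w:=\sum_i\lambda_iV_{W_i},\quad y:=v+w.
\]
The functional of \cite{VD} is $\J:=\langle y\rangle$, where
\[
\langle z\rangle(t):=z(t)+\eta\int_{t-T}^{t}z(\tau)\,d\tau .
\]
Thus $\langle\cdot\rangle$ is integration against a positive measure of mass
$\kappa:=1+\eta T$. Put $p:=1/(2-\mu)$. The exponent $(1+\mu)/2$ lies in
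$(p,1)$, because $(1+\mu)(2-\mu)=2+\mu(1-\mu)>2$.

\begin{lemma}[Dissipation controls the window]\label{lem:window}
Let $y\ge0$ be any function with $\dot y\le-c\Phi(y)+\Delta$ on
$[t_0,\infty)$, where $c>0$ and $\Delta\ge0$. Set $A:=\max\{1,c/\eta\}$ and
\begin{equation}\label{eq:CJ}
C_\J:=\tfrac c2\min\{A^{p-1},\kappa^{1-\nu}\}.
\end{equation}
Then, for every $\bar\mu\in[p,1)$ and a.e.\ $t\ge t_0+T$, the function
$\J=\langle y\rangle$ satisfies
\[
\dot\J\le-C_\J(\J^{\bar\mu}+\J^\nu)+\kappa\Delta .
\]
\end{lemma}

\begin{IEEEproof}
Let $q:=(\Delta-\dot y)/c$ be the actual dissipation, so that
$q\ge y^\mu+y^\nu\ge y$ a.e. Fix a time $t$ at which this holds, and put
$D:=\langle q\rangle(t)$. Then
$\dot\J=\langle\dot y\rangle=\kappa\Delta-cD$. Since $-\dot y\le cq$ and
$q\ge0$, every $s\in[t-T,t]$ satisfies
\[
y(s)\le y(t)+c\int_{t-T}^{t}q\,d\tau\le AD .
\]
Therefore $\J=\langle y^{1-\mu}y^\mu\rangle\le(AD)^{1-\mu}D$, that is,
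$D\ge A^{p-1}\J^p$. Jensen's inequality gives
$D\ge\langle y^\nu\rangle\ge\kappa^{1-\nu}\J^\nu$. As $p\le\bar\mu<\nu$,
it follows that
$cD\ge2C_\J\max\{\J^p,\J^\nu\}\ge C_\J(\J^{\bar\mu}+\J^\nu)$.
\end{IEEEproof}

The errors that drive the closed loop are collected in
\[
\begin{aligned}
\delta_e&:=\bar\Delta_f+\bar e_u
+\max_i\max_{\Omega_{e_i}}\|\nabla\varepsilon_i\|,\\
\delta_W&:=2\textstyle\sum_i\lambda_i(1+M_i)\Psi_i(K_{B_i}).
\end{aligned}
\]
For $s\ge0$, let $\varrho(s)$ be the largest value of $\|\be\|$ subject to
$\be_i\in\Omega_{e_i}$ and $v\le s$. Compactness and positive definiteness
give $\varrho(s)\to\varrho(0)=0$ as $s\to0$. Under the bound
$v\ge\underline\alpha_e\|\be\|^2$ used in \cite{VD}, one has
$\varrho(s)\le\sqrt{s/\underline\alpha_e}$.

\begin{theorem}[Practical fixed-time consensus]\label{thm:main}
Let Assumptions~\ref{ass:graph}--\ref{ass:replay} hold, with the learning
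laws \eqref{eq:id} and \eqref{eq:critic}. Let $\bar\mu=(1+\mu)/2$, or any
other number in $[p,1)$. There are $c,C_\J>0$, depending only on the design
parameters and the ratios $\alpha_i/M_i$, and $\beta,B\ge0$, depending also
on $\mathcal H$, the maps $\mathbf g_i$, and the operating sets, with the
following properties.

\emph{(i) Decay:} for a.e.\ $t\ge t_1:=T$,
\begin{equation}\label{eq:main}
\dot\J\le-C_\J\J^{\bar\mu}-C_\J\J^\nu+\Delta_\J,
\end{equation}
where $\Delta_\J:=\kappa(\beta\delta_e+\delta_W+B)$.

\emph{(ii) Vanishing residual:} for a.e.\ $t\ge t_1:=T+\mathcal T_\mu/c$,
inequality \eqref{eq:main} also holds with
\[
\Delta_\J:=\kappa\big[\beta\delta_e+\delta_W
+\beta(\delta_W/c)^{1/(2\mu)}\big],
\]
which is zero if $\delta_e=\delta_W=0$.

\emph{(iii) Convergence:} take $(t_1,\Delta_\J)$ from (i) or (ii), let
$\chi\in(0,1)$, and let $\J_\Delta\ge0$ solve
$(1-\chi)C_\J(\J_\Delta^{\bar\mu}+\J_\Delta^\nu)=\Delta_\J$. For all
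$t\ge t_1+\mathcal T_{\bar\mu}/(\chi C_\J)$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|\be\|\le\varrho(\J_\Delta),\qquad
\|\tilde{\bx}\|\le\|\mathcal H^{-1}\|\,\varrho(\J_\Delta),\\
\|\tilde{\bW}_i\|^2\le2\lambda_{\max}(\bGamma_i)\J_\Delta/\lambda_i .
\end{gathered}
\end{equation}
If $\Delta_\J=0$, all these errors are zero for
$t\ge t_1+\mathcal T_{\bar\mu}/C_\J$.
\end{theorem}

\begin{IEEEproof}
The maps $\nabla V_i^*$, $\bG_i$, and $\nabla\bphi_i$ are bounded on the
operating sets, and
\begin{equation}\label{eq:Ww}
\|\tilde{\bW}_i\|^2\le2\lambda_{\max}(\bGamma_i)\,w/\lambda_i .
\end{equation}
Hence the perturbations in \eqref{eq:plant} satisfy
$\sum_i\vartheta_i\nabla V_i^{*\top}\bm d_i\le\beta(\sqrt w+\delta_e)$ for a
constant $\beta$, and $\delta_e$ is finite by \eqref{eq:Df}.

Let $\Theta:=\sum_i\vartheta_i$ and $\Lambda:=\sum_i\lambda_i$. Each of the
$2N$ functions
\[
\vartheta_i\big[a_i(s/\Theta)^\mu+b_i(s/\Theta)^\nu\big],\qquad
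\lambda_i\Psi_i\big(\sqrt{\varsigma_is/\Lambda}\big)
\]
is a combination of $s^\mu$ and $s^\nu$ with positive coefficients. Choose
$c>0$ so that all of them are at least $c\Phi(2s)$ for $s\ge0$, and define
$C_\J$ by \eqref{eq:CJ}.

At each time, some follower has $V_i^*\ge v/\Theta$ and some follower has
$V_{W_i}\ge w/\Lambda$. Form the weighted sums of \eqref{eq:plant} and of
\eqref{eq:VW}, keeping the dissipation of these followers only:
\begin{align}
\dot v&\le-c\Phi(2v)+\beta(\sqrt w+\delta_e),\notag\\
\dot w&\le-2c\Phi(2w)+\delta_W.\label{eq:w}
\end{align}
Since $y\le\max\{2v,2w\}$ and $\Phi$ is increasing, addition gives
\begin{equation}\label{eq:y}
\dot y\le-c\Phi(y)+\beta\delta_e+\delta_W
+\big[\beta\sqrt w-c\Phi(2w)\big].
\end{equation}

The bracket is at most $B:=\sup_{s\ge0}[\beta\sqrt s-c\Phi(2s)]$, which is
finite because $\nu>1/2$. Lemma~\ref{lem:window} with $t_0=0$ proves (i).

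For (ii), apply Lemma~\ref{lem:ft} to \eqref{eq:w} with $a=2c$ and
$\chi=1/2$, using $\Phi(2w)\ge\Phi(w)$. It gives $cw^\mu\le\delta_W$ for
$t\ge\mathcal T_\mu/c$. From then on the bracket is at most
$\beta(\delta_W/c)^{1/(2\mu)}$, and Lemma~\ref{lem:window} applies with
$t_0=\mathcal T_\mu/c$.

For (iii), Lemma~\ref{lem:ft} and \eqref{eq:main} give
$v+w\le\J\le\J_\Delta$ from the stated time on. The definition of $\varrho$,
Assumption~\ref{ass:graph}, and \eqref{eq:Ww} yield \eqref{eq:bounds}. If
$\Delta_\J=0$, then $\J_\Delta=0$ for every $\chi$, and one lets $\chi\to1$.
\end{IEEEproof}

\begin{remark}[Relation to the original theorem]
Parts (i) and (iii), with $\bar\mu=(1+\mu)/2$ and $\bar e_u=0$, give
\cite[Thm.~4]{VD} with $C_{\J1}=C_{\J2}=C_\J$. The range $t\ge T$ is
implicit there, since the decay of $y$ is used on the whole window. The
hypotheses $|\dot y|\le L_\Sigma$ and
$\int_{t-T}^ty\,d\tau\le\bar I_\Sigma$ of that theorem are not needed here.
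They would bound $\J$ and $\dot\J$, so that \eqref{eq:main} would hold
trivially for a residual set containing the whole trajectory. The constants
above involve no such bounds. They have not been optimized and are not
claimed to be numerically better than those of \cite{VD}.
\end{remark}

\begin{remark}[The exact case]
The proof in \cite{VD} ends by stating that its $\Delta_\J$ is zero when the
residuals are zero. However, that $\Delta_\J$ contains the absorption
constants $\Delta_{c_i}$ of \cite[Lem.~4]{VD}. Like $B$ above, they are
positive for every nonzero coupling gain, whatever the residuals. Part (ii)
supplies this step after the fixed delay $\mathcal T_\mu/c$. Its condition
$\delta_e=0$ includes exact identification along the trajectory.
\end{remark}

\begin{remark}[Scope of the assumptions]
Three properties are hypotheses here, as they are in the analysis of
\cite{VD}. The trajectory stays in the operating sets. The Bellman residual,
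which includes the suboptimality of the current policy, is bounded. The
input relation of Assumption~\ref{ass:input} holds for all followers at
once, although neighboring vectors $\bar{\bu}_i$ share components.
\end{remark}

\begin{remark}[Origin of the ingredients]
The decomposition \eqref{eq:plant}, the absorption of $\sqrt w$, and the use
of Jensen's inequality for the high power follow \cite{VD}. The tangent
inequality in Lemma~\ref{lem:convex} is the classical estimate for convex
gradient flows, and its midpoint step appears for pure powers in \cite{VBD}.
Letting the critic settle first is the usual cascade argument. A similar
division of time is discussed in \cite[Rem.~2]{Vu}, and general fixed-time
interconnections are treated in \cite{Tang}. The main new step is the
low-power estimate in Lemma~\ref{lem:window}. Its exponent $p$ cannot be
lowered (Appendix~\ref{app:sharp}).
\end{remark}

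\section{Conclusion}

This paper derived the consensus theorem of \cite{VD}, under its standing
assumptions, from one convexity inequality for the learning laws and one
estimate of the moving window by its own dissipation. The a priori bounds on
the Lyapunov function were removed from both the hypotheses and the settling
time. After a fixed delay, the residual set was shown to vanish with the
underlying errors. Deriving the invariance of the operating sets and the
Bellman-residual bound from the closed-loop dynamics is left for future
work.

\appendices

\section{Proof of Lemma~\ref{lem:ft}}\label{app:ft}

\begin{IEEEproof}
Let $Y_*\ge0$ solve $(1-\chi)a(Y_*^r+Y_*^\nu)=\Delta$. Wherever $Y>Y_*$, one
has $\dot Y\le-\chi a(Y^r+Y^\nu)<0$, so $Y$ cannot leave $[0,Y_*]$. If
$Y(t)>Y_*$, then $Y>Y_*$ on all of $[t_0,t]$, and separation of variables
gives
\[
\chi a(t-t_0)\le\int_0^\infty\!\frac{ds}{s^r+s^\nu}
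<\int_0^1\frac{ds}{s^r}+\int_1^\infty\frac{ds}{s^\nu}=\mathcal T_r .
\]
Hence $t<t_0+\mathcal T_r/(\chi a)$.
\end{IEEEproof}

\section{Sharpness of the Exponent in Lemma~\ref{lem:window}}\label{app:sharp}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Let
$\dot y=-\Phi(y)$ with $y(0)=1$, and let $t_*$ be the first zero of $y$,
after which $y$ stays zero. Write $\asymp$ for equality up to positive
constant factors as $h\downarrow0$. From
$h=\int_0^{y(t_*-h)}ds/\Phi(s)$ one gets
$y(t_*-h)\asymp h^{1/(1-\mu)}$. At $t=t_*+T-h$, with $0<h<\min\{T,t_*\}$,
\[
\begin{aligned}
\J&=\eta\int_{t_*-h}^{t_*}y\,d\tau\asymp h^{(2-\mu)/(1-\mu)},\\
-\dot\J&=\eta\,y(t_*-h)\asymp\J^{p}.
\end{aligned}
\]
Thus $\dot\J\le-C\J^r$ fails for small $h$ whenever $C>0$ and $r<p$.

\begin{thebibliography}{99}

\bibitem{Polyakov}
A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of
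linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~8,
pp.~2106--2110, 2012.

\bibitem{Chowdhary}
G.~Chowdhary and E.~Johnson, ``Concurrent learning for convergence in
adaptive control without persistency of excitation,'' in \emph{Proc. IEEE
Conf. Decision and Control}, 2010, pp.~3674--3679.

\bibitem{Parikh}
A.~Parikh, R.~Kamalapurkar, and W.~E. Dixon, ``Integral concurrent learning:
Adaptive control with parameter convergence using finite excitation,''
\emph{Int. J. Adapt. Control Signal Process.}, vol.~33, no.~12,
pp.~1775--1787, 2019.

\bibitem{Modares}
H.~Modares, F.~L. Lewis, and M.-B. Naghibi-Sistani, ``Integral reinforcement
learning and experience replay for adaptive optimal control of
partially-unknown constrained-input continuous-time systems,''
\emph{Automatica}, vol.~50, no.~1, pp.~193--202, 2014.

\bibitem{Haddad}
W.~M. Haddad and V.~Chellaboina, \emph{Nonlinear Dynamical Systems and
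Control: A Lyapunov-Based Approach}. Princeton Univ. Press, 2008.

\bibitem{Kokolakis}
N.-M.~T. Kokolakis, K.~G. Vamvoudakis, and W.~M. Haddad, ``Fixed-time
learning for optimal feedback control,'' in \emph{Proc. ASME IDETC-CIE},
2023.

\bibitem{Gong}
Z.~Gong \emph{et al.}, ``Secure formation control of multiagent system
against FDI attack using fixed-time convergent reinforcement learning,''
\emph{IEEE Trans. Control Netw. Syst.}, 2025.

\bibitem{VD}
T.~D. Vu and M.~Doan, ``Inverse-optimal fixed-time integral reinforcement
learning for unknown nonlinear leader-follower multi-agent systems,''
arXiv:2611.14927, 2026.

\bibitem{VDsat}
T.~D. Vu and M.~Doan, ``Fixed-time integral reinforcement learning for
saturated nonlinear multi-agent systems under FDI attacks,''
arXiv:2609.06163, 2026.

\bibitem{VBD}
T.~D. Vu, M.~N. Bach, and M.~Doan, ``Event-triggered practical fixed-time
integral reinforcement learning for unknown nonlinear systems,''
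arXiv:2610.00800, 2026.

\bibitem{Vu}
T.~D. Vu, ``Fixed-time integral reinforcement learning for unknown nonlinear
systems via inverse-optimal design,'' arXiv:2611.41568, 2026.

\bibitem{Tang}
M.~Tang, M.~Krstic, and J.~I. Poveda, ``A Lyapunov-based small-gain theorem
for fixed-time stability,'' arXiv:2511.23474, 2025.

\end{thebibliography}

\end{document}
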